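\documentclass{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\medskip\noindent\textsc{Proof.}}{\hfill$\blacksquare$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\DLCA}{\mathrm{DLCA}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Left}{\mathit{Left}}
\newcommand{\New}{\mathit{New}}
\newcommand{\post}{\mathit{post}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\outp}{\mathsf{out}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\home}{\mathsf{home}}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}

\begin{document}

\title{A Trichotomy for Reasoning about\\ Well-Founded Cognitive Attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
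\maketitle

\begin{abstract}
Lorini's Dynamic Logic of Cognitive Attitudes describes beliefs, desires and preferences through a plausibility ordering and a desirability ordering for each agent. Lorini conjectured that his infinitary calculus, extended with two L\"ob-style axioms, is sound and complete for the well-founded models. We refute the conjecture. Validity over these models is $\Pi^1_2$-complete, so no arithmetically presented calculus is sound and complete for them, even if its rules have infinitely many premises.

We also classify, over well-founded models, all fragments in which program intersection is restricted to a chosen set of comparisons. A comparison intersects one plausibility relation with one desirability relation of the same agent. The satisfiability problem of each such fragment is decidable in doubly exponential time, or $\Sigma^0_1$-complete, or $\Sigma^1_2$-complete, and a simple criterion tells which. The lower bounds hold for one agent without nominals. The upper bounds hold for any finite set of agents with nominals.
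\end{abstract}

\section{Introduction}

Qualitative theories of belief and decision replace probabilities and utilities with orderings of possible worlds \cite{Spohn,Boutilier,BaltagSmets}. Belief is then truth in the most plausible worlds, and the existence of such worlds is normally secured by a well-foundedness assumption. Lorini's Dynamic Logic of Cognitive Attitudes ($\DLCA$) \cite{Lorini} gives each agent two orderings, one for plausibility and one for desirability. It defines knowledge, belief, desire and preference by combining them with the program constructs of dynamic logic.

Lorini axiomatizes $\DLCA$, with the help of an infinitary rule, over models that need not be well-founded. In these models an agent can believe a contradiction. He therefore proposes a well-founded semantics, and conjectures that it is axiomatized by adding the schemas
\begin{align*}
\dia{\equiv_i}\psi&\to\dia{\equiv_i}(\psi\wedge[\prec_{i,P}]\neg\psi),&
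\dia{\equiv_i}\psi&\to\dia{\equiv_i}(\psi\wedge[\succ_{i,D}]\neg\psi).
\end{align*}
The resulting calculus is called $\DLCA^{\mathit{wf}}$. With a view to programming artificial agents, he also asks about the decidability of the logic and of its fragments \cite[Section 7]{Lorini}.

We show that validity over well-founded models is $\Pi^1_2$-complete. The exact level matters here. Undecidability, or even $\Pi^1_1$-hardness, would leave the conjecture open, because a calculus with an infinitary rule can have a $\Pi^1_1$-complete set of theorems. Hardness for $\Pi^1_2$ refutes the conjecture, together with every repair by arithmetically presented axioms and infinitary rules.

We then locate the source of this complexity. Consider three ways in which an agent may compare a situation with the current one:
\begin{enumerate}
\item it is equally plausible;
\item it is equally desirable;
\item it is at least as plausible and at least as desirable.
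\end{enumerate}
Add modalities for these to the intersection-free language, and interpret it over well-founded models. With all three, satisfiability is $\Sigma^1_2$-complete. With any two, it is decidable. If the third is replaced by ``at least as plausible and at \emph{most} as desirable'', it is $\Sigma^0_1$-complete. There is also a second route to $\Sigma^1_2$-completeness, through the two \emph{ceteris paribus} comparisons ``equally plausible and more desirable'' and ``equally desirable and more plausible''. Theorem~\ref{thm:main} shows that these examples account for every set of comparisons.

The closest earlier work concerns two-variable logic. Schwentick and Zeume \cite{SZ} prove that its finite satisfiability problem is undecidable with two total preorders, and decidable if one of them is a linear order. Their encoding of Post's problem by order-preserving matchings, an idea also found in \cite{BDMSS}, underlies our $\Sigma^0_1$ lower bound. Toru\'nczyk and Zeume \cite{TZ} prove decidability for two arbitrary linear orders, and Montanari, Puppis and Sala \cite{MPS} decide a modal logic of quadrants in the rational plane. One of our procedures borrows its summaries by extrema, and its choice of witnesses near a supremum, from \cite{TZ}, where the values are reals. Here they have to be ordinals.

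Products of linear modal logics are known to be undecidable and, over suitable orders, $\Pi^1_1$-hard \cite{RZ,GKWZ}. Those results use the commutation properties of product frames, whereas an information set is an arbitrary set of points in the plane. The interaction of well-foundedness with counting and nominals, which we exploit in Section~\ref{sec:strict}, is a known source of undecidability \cite{BP}. To reach $\Sigma^1_2$ we make a model well-order the tape of a machine that keeps inserting new cells.

Section~\ref{sec:logic} introduces the models and the fragments. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:main} assembles the classification and draws its consequences for axiomatization and for attitude revision. Section~\ref{sec:concl} lists some remaining questions.

\section{Well-Founded Models and Fragments}\label{sec:logic}

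Fix a nonempty finite set of agents and disjoint countably infinite sets of atoms and of nominals. We recall the semantics of \cite{Lorini}.

\begin{definition}[Well-founded model]
A multi-agent cognitive model consists of a set of worlds, a valuation of atoms and nominals and, for each agent $i$, an equivalence relation $\equiv_i$ and two preorders $\preceq_{i,P}$ and $\preceq_{i,D}$. Both preorders are included in $\equiv_i$ and are total on each of its classes, which are called information sets. Every world satisfies some nominal, and no nominal holds at two worlds.

The model is well-founded if no $\preceq_{i,P}$ has an infinite strictly ascending chain and no $\preceq_{i,D}$ has an infinite strictly descending chain.
\end{definition}

Here $w\preceq_{i,P}v$ says that $v$ is at least as plausible as $w$, and $w\preceq_{i,D}v$ that $v$ is at least as desirable as $w$. The conditions on nominals make every model countable. \emph{From now on, satisfiability and validity refer to well-founded models.}

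With $p$ an atom, $\nu$ a nominal and $\tau\in\{P,D\}$, the language is
\begin{align*}
\pi&::={\equiv_i}\mid{\preceq_{i,\tau}}\mid{\succ_{i,\tau}}\mid\pi;\pi\mid\pi\cup\pi\mid\pi\cap\pi\mid-\pi\mid\varphi?\\
\varphi&::=p\mid\nu\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi.
\end{align*}
The program $\succ_{i,\tau}$ is the complement of $\preceq_{i,\tau}$ within $\equiv_i$, written $\preceq^\sim_{i,\tau}$ in \cite{Lorini}. Composition, union, intersection, converse, test and the box have their usual relational meaning, and $\dia{\pi}$ is the dual of $[\pi]$. We write $\succeq_{i,\tau}$ and $\prec_{i,\tau}$ for the converses of $\preceq_{i,\tau}$ and $\succ_{i,\tau}$. We also write $\approx_{i,\tau}$ for ${\preceq_{i,\tau}}\cap{\succeq_{i,\tau}}$, and $\equiv_{i,\tau}$ for $\equiv_i$.

\begin{definition}[Comparison]
A comparison is a pair $(\alpha,\beta)$ of symbols from $\{\prec,\preceq,\approx,\succeq,\succ,\equiv\}$. For agent $i$ it denotes the program $\alpha_{i,P}\cap\beta_{i,D}$. It is called
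\begin{itemize}
\item $P$-level if $\alpha$ is $\approx$ and $\beta$ is not, and strict $P$-level if moreover $\beta\in\{\prec,\succ\}$;
\item $D$-level if $\beta$ is $\approx$ and $\alpha$ is not, and strict $D$-level if moreover $\alpha\in\{\prec,\succ\}$;
\item Pareto if $\alpha,\beta$ are both in $\{\prec,\preceq\}$ or both in $\{\succeq,\succ\}$;
\item a trade-off if one of $\alpha,\beta$ is in $\{\prec,\preceq\}$ and the other is in $\{\succeq,\succ\}$.
\end{itemize}
A set of comparisons is two-sided if it has both a $P$-level and a $D$-level member.
\end{definition}

\begin{definition}[Fragment]
For a set $F$ of comparisons, $\Lang(F)$ is the fragment whose programs are built from the atomic programs and the comparisons in $F$, for all agents, by composition, union, converse and tests of $\Lang(F)$-formulas.
\end{definition}

Thus $\Lang(\emptyset)$ is the intersection-free fragment. It already expresses all the attitudes defined in \cite[Section 3]{Lorini}. In particular, the program ${\preceq_{i,D}}\cap({\equiv_i};\theta?)$ used for realistic preference is equivalent to ${\preceq_{i,D}};\theta?$.

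Within one information set we omit the agent's index. Its worlds can be given ordinal coordinates $x,y$ such that
\[
w\preceq_P v\iff x(w)\ge x(v),\qquad w\preceq_D v\iff y(w)\le y(v).
\]
Conversely, any ordinal coordinates define well-founded orderings. Worlds with the same $x$ form a \emph{column}, worlds with the same $y$ a \emph{row}, and worlds with the same position $(x,y)$ a \emph{site}. We picture $x$ as growing to the right and $y$ as growing upwards.

In coordinates, a comparison is a pair $(\alpha,\beta)$ from $\{<,\le,=,\ge,>,*\}$, where $*$ is the universal relation. We say that $w$ \emph{sees} $v$ through it if $x(w)\mathrel\alpha x(v)$ and $y(w)\mathrel\beta y(v)$. So $P$-level comparisons look along a column and $D$-level comparisons look along a row. Up to converse, Pareto comparisons look to the upper left and trade-offs look to the lower left.

\begin{proposition}\label{prop:sigma}
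Satisfiability for the full language is in $\Sigma^1_2$.
\end{proposition}

\begin{proof}
A real can code a countable model together with the extensions of the subformulas and programs of a given formula. Correctness of the code is an arithmetical condition. Well-foundedness is a $\Pi^1_1$ condition.
\end{proof}

\section{Undecidable Fragments}\label{sec:lower}

In this section there is one agent, no nominals are used, and $F$ is two-sided. Conditions on all worlds are imposed under $[\equiv]$.

Let $c\in F$ be $D$-level, and put $\rho=c\cup-c$ and $\row=\rho\cup(\rho;\rho)$. If $c$ is not strict, then $\rho$ relates all worlds in the same row. If $c$ is strict, then $\rho$ relates those that lie in the same row and in different columns. In both cases $\row$ is exactly the relation ``same row'', provided that $\dia{\rho}\top$ holds everywhere. We define $\col$ in the same way, and tacitly add these two provisos to our formulas. They hold in every \emph{grid}, that is, every full product of at least two columns and at least two rows. We can now label rows by atoms $p$ satisfying $p\to[\row]p$, and similarly for columns.

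\subsection{Insertion Systems}

Both $\Sigma^1_2$ lower bounds start from the following problem.

\begin{definition}[Insertion system]
An insertion system consists of finite sets $\Gamma$ and $\Delta$, subsets $\Left,\New\subseteq\Gamma$ with $\Left\cap\New=\{s\}$, a relation $H\subseteq\Gamma^2$, and maps $\post:\Gamma\to\Delta$ and $\pre:\Gamma\setminus\New\to\Delta$. We require that:
\begin{itemize}
\item $H$ is irreflexive, and no pair in $H$ ends in $s$ or has both components in $\New$;
\item if $\post(\gamma)=\pre(\gamma')$, then $\gamma\in\Left$ iff $\gamma'\in\Left$.
\end{itemize}
A computation is a word $u_0u_1\cdots$ with $u_0=s$, $(u_k,u_{k+1})\in H$ and $\post(u_k)=\pre(u_{f(k)})$ for all $k$. Here $f(0)<f(1)<\cdots$ are the positions whose letters are not in $\New$.
\end{definition}

Call a position \emph{new} if its letter is in $\New$, and \emph{old} otherwise. The map $f$ takes the $\Left$-positions onto the $\Left$-positions other than $0$. Hence these form an infinite sequence $0=\ell_0<\ell_1<\cdots$ with $f(\ell_t)=\ell_{t+1}$, and $\ell_1=1$. We call the interval $[\ell_t,\ell_{t+1})$ \emph{tape $t$}. Then $f$ maps tape $t$ increasingly onto the old positions of tape $t+1$. The \emph{limit} of the computation is the direct limit of the tapes along $f$. It is a countable linear order.

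\begin{lemma}\label{lem:insertion}
It is $\Sigma^1_2$-hard to determine whether an insertion system has a computation with a well-ordered limit.
\end{lemma}

\begin{proof}
We use the standard normal form \cite[Section 4A]{Mosch}. For every $\Sigma^1_2$ set $A\subseteq\omega$ there are linear orders $<_{e,a}$ on $\omega$, for $e\in\omega$ and $a\in2^\omega$, with two properties. They are uniformly computable from $e$ and the oracle $a$, and $e\in A$ iff $<_{e,a}$ is a well-order for some $a$.

Consider nondeterministic Turing machines whose tape initially has one cell, permanently marked as the left end, and which can insert a blank cell immediately to the right of the head. Given $e$, let such a machine keep two zones after the left end. At the start of round $n$, the first zone has one cell for each of $0,\dots,n-1$, arranged according to $<_{e,a}$. The second zone is a work space that grows only at its right end. In round $n$ the machine computes how many of $0,\dots,n-1$ precede $n$, guessing and storing bits of $a$ as they are needed. It then inserts a cell at that place in the first zone. The limit of its tapes consists of one cell, a copy of $<_{e,a}$, and a tail of type at most $\omega$. So some execution has a well-ordered limit iff $e\in A$.

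We encode the machine by the usual tiles. Let $\Delta$ consist of the descriptions of a cell: its symbol, together with the state if the head is there. A letter of $\Gamma$ describes one cell during one step. It records the description before the step ($\pre$), the description after it ($\post$), and the signals exchanged with the two neighbours, all in accordance with the transition table. A signal is either a head movement with its state or a request for insertion.

The letters in $\New$ describe the creation of a cell and send no signal. Among them, $s$ creates the initial cell, and the others require a request from the left. The letters in $\Left$ describe the left-end cell. The relation $H$ says that neighbouring signals match, that no signal crosses the left border of a left-end cell, and that $s$ has no predecessor. An extra bit, equal to $0$ in $s$ and alternating along $H$, makes $H$ irreflexive.

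By induction on $t$, the $\post$-values on tape $t$ describe a configuration reached after $t$ steps. Hence computations correspond to infinite executions, with the same limits.
\end{proof}

\subsection{Strict Level Comparisons}\label{sec:strict}

Strict level comparisons can say that a row or column has at most one site of a given kind. We use this to give every tape cell a column of its own.

\begin{proposition}\label{prop:strict}
If $F$ contains a strict $P$-level and a strict $D$-level comparison, then satisfiability for $\Lang(F)$ is $\Sigma^1_2$-hard.
\end{proposition}

\begin{proof}
We have diamonds $\dia{\rightarrow},\dia{\leftarrow},\dia{\uparrow},\dia{\downarrow}$ for the four strict directions along rows and columns. A $p$-site is a site containing a world that satisfies $p$. The formula $p\to\neg\dia{\rightarrow}p$ allows at most one $p$-site per row, and $p\to\neg\dia{\uparrow}p$ allows at most one per column. Given an insertion system, the following conditions are therefore expressible.
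\begin{description}
\item[(R1)] Each row has exactly one label from $\Gamma$. Some row has label $s$, and $s\to[\prec_D]\neg s$.
\item[(R2)] Let $j\in\{1,2,3\}$. Each row has exactly one $\outp_j$-site. The $s$-row has no $\inp_j$-site, and every other row has exactly one. Each column has at most one $\outp_j$-site and at most one $\inp_j$-site. Moreover, $\outp_j\to\dia{\uparrow}\inp_j$ and $\inp_j\to\dia{\downarrow}\outp_j$.
\item[(R3)] For all $\gamma$, $(\outp_1\wedge\gamma)\to\dia{\uparrow}\big(\inp_1\wedge\bigvee_{(\gamma,\gamma')\in H}\gamma'\big)$.
\item[(R4)] Rows labelled in $\New$ have no $\link$-site, and the other rows have exactly one. Each column has at most one. Moreover, $\link\to\dia{\col}\outp_2$ and, for all $\gamma$,
\[
(\outp_2\wedge\gamma)\to\dia{\col}\Big(\link\wedge\bigvee_{\pre(\gamma')=\post(\gamma)}\gamma'\Big).
\]
\item[(R5)] $\inp_j\to\dia{\rightarrow}\outp_j$ for $j=1,2$, and $\link\to(\dia{\leftarrow}\inp_1\wedge\dia{\rightarrow}\outp_1)$.
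\item[(R6)] Each row has exactly one $\home$-site, and
\begin{gather*}
\home\to\dia{\rightarrow}\outp_3,\qquad(\home\wedge\neg\Left)\to\dia{\leftarrow}\inp_3,\\
(\home\wedge\neg\New)\to\dia{\downarrow}(\home\wedge\New).
\end{gather*}
\end{description}
In (R6), a set of labels stands for their disjunction.

Suppose that these conditions hold. For each $j$, pass from the $\outp_j$-site of a row to the $\inp_j$-site in the same column. By (R2) this is a bijection from the rows to the rows other than the unique $s$-row, and it moves every row upwards. By well-foundedness, every row is reached from the $s$-row in finitely many steps. So the rows can be numbered $0,1,\dots$ in increasing order, and all three bijections are $k\mapsto k+1$. Let $u_k$ be the label of row $k$. By (R3), consecutive labels are in $H$.

Let $e_k,m_k,d_k$ be the columns of the $\outp_1$-, $\outp_2$- and $\outp_3$-sites of row $k$. By (R5), the sequences $(e_k)$ and $(m_k)$ are strictly increasing. Let $f(k)$ be the row of the $\link$-site in column $m_k$. By (R4), $f$ is a bijection onto the old positions and $\post(u_k)=\pre(u_{f(k)})$. For $k<k'$, condition (R5) gives
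\[
e_{f(k)-1}<m_k<m_{k'}<e_{f(k')},
\]
so $f(k)\le f(k')$. Hence $f$ is increasing and $u$ is a computation.

Let $h(k)$ be the column of the $\home$-site of row $k$. If $k$ and $k+1$ lie on the same tape, then $h(k)<d_k<h(k+1)$. So $h$ is strictly increasing on each tape. Let $N_t$ be the set of new positions on tapes $0,\dots,t$. It has the same size as tape $t$, and the last formula of (R6) gives $h(\text{tape }t)\subseteq h(N_t)$. By counting, equality holds and $h$ is injective on $N_t$. The old positions of tape $t+1$ therefore have the image
\[
h(N_{t+1})\setminus h(N_{t+1}\setminus N_t)=h(N_t)=h(\text{tape }t).
\]
Monotonicity now gives $h(f(k))=h(k)$ for all $k$. Thus $h$ embeds the limit into the columns, and the limit is well-ordered.

Conversely, take a computation with a well-ordered limit, and write $[k]$ for the element of the limit represented by position $k$. Form a grid with rows $0,1,\dots$. Its columns begin with $e_0<e_1<\cdots$, with $m_k$ inserted between $e_{f(k)-1}$ and $e_{f(k)}$. After these comes one group of columns for each element $c$ of the limit, in the order of the limit. The group consists of a column $h_c$, followed by the columns $d_k$ with $[k]=c$ in increasing order of $k$. This is a countable well-order.

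Put $\outp_1,\outp_2,\outp_3$ in row $k$ of the columns $e_k,m_k,d_k$ respectively, and put $\inp_1,\inp_2,\inp_3$ in row $k+1$ of the same columns. Put $\link$ at $(m_k,f(k))$ and $\home$ at $(h_{[k]},k)$. Then (R1)--(R6) hold. Lemma~\ref{lem:insertion} completes the proof.
\end{proof}

\subsection{Pareto Comparisons and Trade-offs}

Without strict level comparisons the preceding way of counting sites is unavailable. We shall instead express equations between transfinite words, up to repetition of letters.

A \emph{block} of a labelled linear order $U$ is a maximal interval with constant label. We write $[U]$ for the result of contracting each block to one position. For a partial map $g$ on labels, $g(U)$ is obtained by deleting the positions where $g$ is undefined and relabelling the rest. Note that $[g([U])]\cong[g(U)]$.

\begin{definition}[Correspondence system]
A correspondence system consists of a finite alphabet $\Lambda$, an initial letter, finitely many equations $(g,h)$ and finitely many successor conditions $(g,E)$. Here $g,h$ are partial maps from $\Lambda$ to a finite set, and $E$ is an irreflexive relation on that set. A solution is a countable well-ordered word $U$ over $\Lambda$ that starts with the initial letter and satisfies the following.
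\begin{itemize}
\item For each equation, $[g(U)]\cong[h(U)]$.
\item For each successor condition, every position of $[g(U)]$ whose label $\delta$ is not the reserved symbol $\sharp$ has an immediate successor, whose label $\delta'$ satisfies $(\delta,\delta')\in E$.
\end{itemize}
\end{definition}

If $U$ is a solution, so is $[U]$.

\begin{lemma}\label{lem:corr}
Let $Q\in F$ be a Pareto comparison or a trade-off. From a correspondence system one can compute a formula $\Phi\in\Lang(F)$ with the following property. If $Q$ is Pareto, then $\Phi$ is satisfiable iff the system has a solution. If $Q$ is a trade-off, then $\Phi$ is satisfiable iff the system has a finite solution.
\end{lemma}

\begin{proof}
Let $\lhd$ be the order $<$ on rows in the Pareto case and the order $>$ in the trade-off case. Replacing $Q$ by its converse if necessary, we have
\begin{align*}
x(v)<x(w)\text{ and }y(w)\lhd y(v)&\ \Longrightarrow\ w\mathrel Q v,\\
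w\mathrel Q v&\ \Longrightarrow\ x(v)\le x(w)\text{ and }y(w)\unlhd y(v).
\end{align*}
We use nothing else about $Q$.

The formula $\Phi$ gives each row and each column at most one label from $\Lambda$, with separate atoms for rows and columns. It gives the initial letter to the leftmost column, which is defined by $[\prec_P]\bot$. Let $X$ be the word of labelled columns, and let $Y$ be the word of labelled rows ordered by $\lhd$.

Consider the following pairs $(g,h)$: the equations, the pair $(\mathrm{id},\mathrm{id})$, and $(g,g)$ for each successor condition $(g,E)$. For each pair, a separate atom marks certain worlds as \emph{links}, and $\Phi$ says the following.
\begin{description}
\item[(L1)] A link has a column label $\lambda$ and a row label $\mu$ for which $g(\lambda)$ and $h(\mu)$ are defined and equal. This value is its \emph{colour}.
\item[(L2)] Every column occurring in $g(X)$ and every row occurring in $h(Y)$ contains a link.
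\item[(L3)] No link sees a link of another colour through $Q$.
\end{description}
For a successor condition $(g,E)$, let $\link_\delta$ define the $(g,g)$-links of colour $\delta$. For $\delta\ne\sharp$ we add:
\begin{description}
\item[(L4)] $\displaystyle\link_\delta\to\dia{\row}\bigvee_{(\delta,\delta')\in E}\Big(\dia{Q}\link_{\delta'}\wedge\bigwedge_{\delta''\ne\delta,\delta'}[Q]\neg\link_{\delta''}\Big)$.
\end{description}

Suppose that $\Phi$ holds, and fix a pair $(g,h)$. Links of different colours lie in different rows and different columns. By (L3), their columns and their rows are ordered in the same way. By (L2), two links of the same colour lie in different blocks of $g(X)$ iff a link of another colour lies between them, and the same is true for $h(Y)$. So the links induce an isomorphism $[g(X)]\cong[h(Y)]$.

In particular, $U=[X]$ is isomorphic to $[Y]$ and satisfies all the equations. In the trade-off case $U$ is both well-ordered and conversely well-ordered, so it is finite.

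To check a successor condition, take a link $d$ in a block of colour $\delta\ne\sharp$. By (L4), some world $w$ in its row sees a link $d'$ of a colour $\delta'$ with $(\delta,\delta')\in E$, and sees only links of colours $\delta$ and $\delta'$. Since $\delta'\neq\delta$, we have $y(d)\lhd y(d')$. So $d'$ lies in a later block, and the block of $d$ has an immediate successor. Suppose that its colour is not $\delta'$. Then it lies strictly between the two blocks, and its colour is not $\delta$ either. A link $d''$ in it satisfies $y(w)\lhd y(d'')$ and $x(d'')<x(d')\le x(w)$. Hence $w$ sees $d''$, a contradiction. Thus $U$ is a solution.

Conversely, let $U$ be a solution, finite in the trade-off case. Form a grid whose columns, and whose rows in the order $\lhd$, spell $U$ with an unlabelled line inserted after each letter. The grid is well-founded. For each pair $(g,h)$, mark as links all worlds whose column and row lie in corresponding blocks of $g(X)$ and $h(Y)$. Then (L1)--(L3) hold. For (L4), given a link $d$, choose a link $d'$ in the next block. Let $w$ lie in the row of $d$ and in the unlabelled column just after that of $d'$. Then $w$ sees $d'$, and it sees no link outside these two blocks.
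\end{proof}

For the Pareto case, we write the whole limit once for each moment of a computation. Cells that have not yet been inserted appear as placeholders. One equation identifies each copy with the next, so that the first copy has to accommodate all future insertions.

\begin{proposition}\label{prop:pareto}
If $F$ is two-sided and contains a Pareto comparison, then satisfiability for $\Lang(F)$ is $\Sigma^1_2$-hard.
\end{proposition}

\begin{proof}
Given an insertion system, introduce a placeholder $\gamma^\circ$ for every $\gamma\in\Gamma$. Put
\[
\Lambda=(\Gamma\cup\{\gamma^\circ:\gamma\in\Gamma\})\times\{0,1\},
\]
with initial letter $(s,0)$. Call a position \emph{real} if its first component is in $\Gamma$. We impose two successor conditions and one equation. The symbol $\sharp$ is not used.
\begin{description}
\item[(U1)] For the identity map: consecutive letters have different bits, and they do not have the same first component from $\Gamma$.
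\item[(U2)] For the map that forgets the bit: the allowed pairs are all $(\gamma,\gamma^\circ)$, together with $(\gamma,\gamma')$ and $(\gamma^\circ,\gamma')$ for $(\gamma,\gamma')\in H$.
\item[(U3)] The equation $(g,h)$, where both maps keep the bit and act as follows on the first component. The map $g$ sends $\gamma$ to $\post(\gamma)$ and every placeholder to a fresh symbol $\circ$. The map $h$ is undefined on $s$ and $s^\circ$, sends $\gamma\in\Gamma\setminus\New$ to $\pre(\gamma)$, and sends everything else to $\circ$.
\end{description}
By Lemmas~\ref{lem:insertion} and~\ref{lem:corr}, it suffices to show that this system has a solution iff some computation has a well-ordered limit.

Suppose that a computation has a limit of ordinal type $\eta$. Let $V_t$ be a copy of $\eta+\omega$ in which the elements represented on tape $t$ carry their letters from that tape. Every other position carries $\gamma^\circ$, where $\gamma$ is the nearest real letter to its left. This letter exists because the tape is finite and represents the least element of the limit. The bit of a position is its parity in $\eta+\omega$. Then $U=V_0V_1\cdots$ satisfies (U1) and (U2). Also $h(V_0)$ is empty and $g(V_t)=h(V_{t+1})$, which gives (U3).

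Conversely, let $U=[U]$ be a solution. Let $U'$ be the initial segment formed by the first $\omega$ blocks that arise when the bits are forgotten. By (U1), each real block among these is a singleton. By (U2), the real positions of $U'$ are cofinal in $U'$ and spell a word $u_0u_1\cdots$ that starts with $s$ and follows $H$. No two consecutive letters of this word are in $\New$, so the old real positions are cofinal too. The positions of $U'$ carrying $s$ or $s^\circ$ form an initial segment $V$.

Since the bits alternate and $U'$ has no last element, $g(U')$ is an initial segment of $[g(U)]$, and $h(U'\setminus V)$ is an initial segment of $[h(U)]$. Each is the shortest initial segment with infinitely many letters whose first component is not $\circ$. The isomorphism in (U3) therefore restricts to an order isomorphism
\[
\sigma:U'\longrightarrow U'\setminus V
\]
that carries $g$-labels to $h$-labels. It maps the real positions, in order, onto the old real positions. Hence $u$ is a computation, and $\sigma$ acts as $f$ on real positions.

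Let $V_t$ be the interval of $U'$ from the real position $\ell_t$ up to, but not including, the real position $\ell_{t+1}$. Then $\sigma(V_t)=V_{t+1}$. The maps $\sigma^{-t}$ embed the tapes into $V_0$ compatibly with $f$. So the limit embeds into the well-order $V_0$.
\end{proof}

\begin{proposition}\label{prop:trade}
If $F$ is two-sided and contains a trade-off, then satisfiability for $\Lang(F)$ is $\Sigma^0_1$-hard.
\end{proposition}

\begin{proof}
We reduce from Post's correspondence problem for pairs $(p_j,q_j)$ of nonempty words \cite{Post}. Insert a separator after every symbol. This preserves solvability, and no concatenation of the resulting words has two equal consecutive symbols.

Let $\Lambda$ consist of an initial letter $s$, the symbol $\sharp$, and a letter $(j,k)$ for each position $k$ of each word $p_jq_j$. The map $g$ sends $(j,k)$ to the symbol at that position if it lies in $p_j$, and $h$ does the same for $q_j$. Both maps fix $\sharp$ and are undefined elsewhere. Impose the equation $(g,h)$ and the following successor condition for the identity map. After $s$ comes some $(j,1)$. After $(j,k)$ comes $(j,k+1)$ if this letter exists, and otherwise some $(j',1)$ or $\sharp$.

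A solution of Post's problem gives a finite solution of this system. Conversely, a finite solution $U=[U]$ must end in $\sharp$. Its prefix up to the first $\sharp$ spells a nonempty sequence of indices $j_1,\dots,j_r$. Comparing $[g(U)]$ and $[h(U)]$ up to their first $\sharp$ gives $p_{j_1}\cdots p_{j_r}=q_{j_1}\cdots q_{j_r}$. Lemma~\ref{lem:corr} completes the reduction.
\end{proof}

\section{Decision Procedures}\label{sec:upper}

We now allow nominals and any finite set of agents. We first reduce satisfiability to a problem about one information set, and then solve that problem by a game on finite tuples of ordinals.

\subsection{Reduction to One Information Set}

\begin{definition}[Layout problem]
An instance consists of a finite set $\Ty$ of types, a type $t_0\in\Ty$, and triples $(A_k,c_k,B_k)$ for $1\le k\le n$, where $A_k,B_k\subseteq\Ty$ and $c_k$ is a comparison. A layout is a countable set of points, each with a type in $\Ty$ and a pair of ordinal coordinates, such that for every $k$:
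\begin{quote}
a point has its type in $A_k$ iff it sees, through $c_k$, a point with its type in $B_k$.
\end{quote}
The question is whether some layout realizes $t_0$.
\end{definition}

Different points may have the same position. A point with its type in $A$ is called an $A$-point. An \emph{$F$-instance} uses only members of $F$, their converses, and the comparisons that denote atomic programs or their converses. Comparisons of the last sort are not level, Pareto or trade-off comparisons.

\begin{lemma}\label{lem:lift}
If $F$-instances can be decided in time $2^{\mathrm{poly}(n,\log|\Ty|)}$, then satisfiability for $\Lang(F)$ is in {\sc 2ExpTime}, and in {\sc ExpTime} for formulas without nominals. If the positive $F$-instances are recursively enumerable, so are the satisfiable formulas of $\Lang(F)$.
\end{lemma}

\begin{proof}
Write the formula $\varphi$ with diamonds, push converse inwards, and eliminate composition, union and test by the usual equivalences. The number of distinct subformulas stays polynomial. Let $\Sigma$ consist of these subformulas and of $\dia{\equiv_i}\nu$, $\dia{\prec_{i,P}}\nu$ and $\dia{\prec_{i,D}}\nu$, for all agents $i$ and all nominals $\nu$ in $\varphi$.

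A type is a subset of $\Sigma$ that respects the Boolean connectives and never contains both $\nu$ and $\dia{\prec_{i,\tau}}\nu$. Let $\Ty$ be a set of types. Each formula $\dia{c}\psi\in\Sigma$ of agent $i$ gives a triple $(A,c,B)$, where $A$ and $B$ consist of the types in $\Ty$ containing $\dia{c}\psi$ and $\psi$ respectively. Call a layout for these triples an $i$-layout. We claim that $\varphi$ is satisfiable iff some $\Ty$ has the following properties.
\begin{description}
\item[(T1)] Some type contains $\varphi$, and each nominal belongs to at most one type.
\item[(T2)] For every $i$, each type is realized in some $i$-layout.
\item[(T3)] For every $i$ and $\nu$, the set $\Ty_{i,\nu}$ of types containing $\dia{\equiv_i}\nu$ is empty or is the set of types realized in a single $i$-layout.
\end{description}
The types realized in a model of $\varphi$ have these properties.

For the converse, note that all types in an $i$-layout agree on the formulas $\dia{\equiv_i}\nu$. So for fixed $i$ the sets $\Ty_{i,\nu}$ are equal or disjoint. Choose one layout for each distinct nonempty set. In it, the points containing a given nominal have the same type and the same position, and we keep only one of them. By (T2), a type containing $\nu$ belongs to $\Ty_{i,\nu}$ for every $i$. It is thus realized exactly once in the chosen layouts of each agent. Identify these points to form one world, and let the remaining points be distinct worlds. If no type containing $\varphi$ is realized yet, add a world of such a type.

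Now repeat the following for $\omega$ rounds, for every agent $i$ and every world $w$ that belongs to no $i$-layout yet. Let $t$ be the type of $w$. If $t$ lies in some $\Ty_{i,\nu}$, add $w$ to the chosen layout at the position of a point of type $t$. Duplicating a point preserves the layout conditions. Otherwise, take a fresh $i$-layout realizing $t$, identify one of its points of type $t$ with $w$, and make its other points new worlds. No type in this layout contains a formula $\dia{\equiv_i}\nu$, so none contains a nominal.

In the end every world lies in exactly one $i$-layout for each $i$. Take these layouts as the information sets, and name the worlds with nominals that do not occur in $\varphi$. This is a well-founded model. By induction, a formula of $\Sigma$ holds at a world iff it belongs to the type of that world. The claim follows.

There are doubly exponentially many sets $\Ty$. Condition (T2) consists of layout problems with $n$ polynomial. Condition (T3) consists of layout problems over $\Ty_{i,\nu}$, with an additional triple $(\Ty_{i,\nu},(*,*),\{t\})$ for each $t\in\Ty_{i,\nu}$. In these $n$ is at most exponential. This gives both the {\sc 2ExpTime} bound and the statement on enumerability.

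Without nominals, (T3) is void. Starting from all types and repeatedly deleting those that violate (T2), we find the greatest set satisfying (T2) in exponential time.
\end{proof}

\subsection{Rank Systems}

\begin{definition}[Rank system]
A rank system has a finite set $S$ of states and two parameters $r,m$. A configuration is a state together with an $r$-tuple of ordinals. A step is a configuration together with a list of at most $m$ configurations, its children. The system declares some configurations initial and some steps permitted, depending only on the states and on the relative order of the ordinals involved.

A run is a tree of configurations whose root is initial and in which every node forms a permitted step with its children.
\end{definition}

In our applications, the state records the finite data of a configuration and the meaning of each ordinal. Unused places of the tuple repeat other entries. The tests for initial configurations and permitted steps will always fit within the time bound of the next lemma.

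We need runs in which each newly introduced ordinal is placed as high as possible.

\begin{definition}[Generic run]
Let $u_0,u_1,\dots$ enumerate the nodes of a run, parents before children. An ordinal is known at stage $j$ if it occurs at the root or at a child of some $u_i$ with $i<j$. The run is generic if it has such an enumeration with the following property.

Suppose that $a$ occurs at a child of $u_j$ but not at $u_j$. Let $b$ be the least ordinal of $u_j$ above $a$, or $\infty$ if there is none. Then no ordinal in $[a,b)$ is known at stage $j$.
\end{definition}

The game in the next proof uses a condition on descending sequences that is familiar from size-change termination and constraint automata \cite{LJB,DD}. The Kleene--Brouwer order shows that the same condition also yields a generic run.

\begin{lemma}\label{lem:rank}
If a rank system has a run, it has a generic run. The existence of a run is decidable in time $2^{\mathrm{poly}(r,m,\log|S|)}$.
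\end{lemma}

\begin{proof}
Consider configurations and steps up to order isomorphism. Builder chooses an initial configuration. In each round, Builder chooses a permitted step from the current configuration and Spoiler chooses a child. A player who cannot move loses. A \emph{thread} in an infinite play selects one entry from every configuration, from some round on, so that each selected entry is at least as large as the next in their common step. Builder wins an infinite play if no thread decreases strictly infinitely often.

Following a run is a winning strategy. Conversely, suppose that Builder has a winning strategy. Enumerate its tree breadth-first as $u_0,u_1,\dots$. We construct a linear order of values, starting from a single greatest element $\infty$.

At stage $j$, the values of $u_j$ have been placed. Create a fresh value for each value of the step at $u_j$ that does not occur at $u_j$. Treat these from largest to smallest. Insert each fresh value $a$ \emph{immediately below} the next larger value of the step, or immediately below $\infty$ if there is none. Call that larger value $p(a)$. The values of the root are placed in the same way in a preliminary stage. This realizes the order type of every step, and the genericity condition holds by construction.

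It remains to see that the resulting order is a well-order. The map $p$ makes the values into a tree with root $\infty$. Order siblings by their time of insertion. By induction on the insertions, each subtree occupies an interval, which lists the subtrees of the children in order and ends with the root of the subtree. So our order is the Kleene--Brouwer order of this tree. It is a well-order unless the tree has an infinite branch.

Suppose that $a_0>a_1>\cdots$ is such a branch, with $p(a_{i+1})=a_i$. Discard $\infty$ and the values of the root. Either $a_{i+1}$ is created in the same step as $a_i$, or it is created in the step at a node containing $a_i$. In the second case, this node is a descendant of the node whose step created $a_i$, and $a_i$ has been inherited all the way down to it. Each step creates finitely many values, so these nodes determine an infinite play. Along this play, select at each node the last $a_i$ created so far. This is a thread with infinitely many strict decreases, which contradicts the choice of the strategy. We can therefore identify the values with ordinals and obtain a generic run.

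Finally, a B\"uchi automaton with $O(r)$ states can guess a thread with infinitely many strict decreases. It has an equivalent deterministic parity automaton with $2^{O(r\log r)}$ states and $O(r)$ priorities \cite{Piterman}. Our game thus becomes a parity game of size $2^{\mathrm{poly}(r,m,\log|S|)}$ with $O(r)$ priorities. A parity game of size $N$ with $d$ priorities can be solved in time $N^{O(d)}$ \cite{Zielonka}.
\end{proof}

\subsection{Fragments That Are Not Two-Sided}

Without $P$-level comparisons, a point perceives the other rows only through the extrema of their $x$-coordinates. We cut the layout into horizontal bands and record these extrema, as in \cite{SZ,TZ}. Genericity will ensure that the recorded suprema are actually approached.

\begin{proposition}\label{prop:bands}
If $F$ is not two-sided, then $F$-instances can be decided in time $2^{\mathrm{poly}(n,\log|\Ty|)}$.
\end{proposition}

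\begin{proof}
The layout problem is symmetric in the two coordinates, so assume that no $c_k$ is $P$-level. Put $B_0=\{t_0\}$.

\emph{Summaries.} The summary of a set of points has one entry for each $k\in\{0,\dots,n\}$. The entry is empty if the set has no $B_k$-point. Otherwise it is $(l,a,\varepsilon)$, where $l$ and $a$ are the minimum and the supremum of the $x$-coordinates of the $B_k$-points. The bit $\varepsilon$ is $1$ if the supremum is attained and $0$ otherwise. The \emph{join} of finitely many summaries takes, in each entry, the least $l$ and the lexicographically greatest $(a,\varepsilon)$. It is the summary of the union.

Let $c_k=(\alpha,\beta)$, where $\alpha$ is not equality. A summary \emph{answers} $(k,\xi)$ if its $k$th entry is a triple $(l,a,\varepsilon)$ and the relevant condition below holds:
\[
\xi\mathrel\alpha l\ \text{ if }\alpha\in\{>,\ge\},\qquad
\xi<a\ \text{ if $\alpha$ is $<$},\qquad
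(\xi,1)\le(a,\varepsilon)\ \text{ if $\alpha$ is $\le$}.
\]
There is no further condition if $\alpha$ is $*$. The summary of a set answers $(k,\xi)$ iff the set has a $B_k$-point $v$ with $\xi\mathrel\alpha x(v)$. A join answers iff one of its terms does.

\emph{The rank system.} Every configuration has a summary $\sigma$ for the points it stands for, and summaries $\sigma_\downarrow,\sigma_\uparrow$ for the rows below and above them. There are three kinds.
\begin{itemize}
\item A \emph{band} has bounds $p<q$ and stands for the points with $p<y<q$.
\item A \emph{segment} has a row $y$, a summary $\sigma_=$ for that whole row, and bounds $p<q$. It stands for the points of the row with $p<x<q$.
\item A \emph{site} has a position $(x,y)$, a summary $\sigma_=$, and a set $Z$ of at most $n+1$ types. Its $\sigma$ is the summary of points of these types placed at $(x,y)$.
\end{itemize}
The initial configurations are the bands in which $\sigma_\downarrow$ and $\sigma_\uparrow$ are empty and entry $0$ of $\sigma$ is nonempty.

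A site has no children. Its step is permitted if the following holds for all $t\in Z$ and $k\ge1$.
\begin{description}
\item[(B0)] If $c_k$ is $(=,=)$, then $t\in A_k$ iff $Z$ meets $B_k$. For any other $c_k=(\alpha,\beta)$, we have $t\in A_k$ iff a summary selected by $\beta$ answers $(k,x)$. Here $\beta$ selects $\sigma_\uparrow$, $\sigma_=$ and $\sigma_\downarrow$ according as it includes $<$, $=$ and $>$.
\end{description}
A band or segment $u$ chooses $p=z_0<\dots<z_{e+1}=q$, with $e\le2n+2$, and has children $I_0,J_1,I_1,\dots,J_e,I_e$. Each $I_j$ is of the same kind as $u$ and has bounds $z_j,z_{j+1}$. If $u$ is a band, then $J_j$ is a segment with $y=z_j$ and $\sigma=\sigma_=$. If $u$ is a segment, then $J_j$ is a site with $x=z_j$. The step is permitted under two conditions.
\begin{description}
\item[(B1)] $\sigma(u)$ is the join of the summaries $\sigma$ of the children. The children of a segment inherit $y,\sigma_\downarrow,\sigma_=,\sigma_\uparrow$. For a child of a band, $\sigma_\downarrow$ is the join of $\sigma_\downarrow(u)$ with the $\sigma$ of its earlier siblings, and $\sigma_\uparrow$ is the join of $\sigma_\uparrow(u)$ with the $\sigma$ of its later siblings.
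\item[(B2)] Let $(l,a,\varepsilon)$ be an entry of $\sigma(u)$. In the same entry, some $J_j$ has minimum $l$. If $\varepsilon=1$, some $J_j$ has the pair $(a,1)$. If $\varepsilon=0$, some $J_j$ has a supremum that exceeds every ordinal of $u$ smaller than $a$.
\end{description}
The parameters $r$, $m$ and $\log|S|$ are polynomial in $n$ and $\log|\Ty|$. By Lemma~\ref{lem:rank}, it remains to show that there is a run iff the instance is positive.

\emph{From a layout to a run.} Shift the coordinates so that they lie strictly between $0$ and some ordinal. Use these two bounds for the root and for each whole row, and use the true summaries throughout. At a band or segment, choose two $B_k$-points for each nonempty entry $k$. The first attains the minimum. The second attains the supremum if possible, and otherwise exceeds the finitely many ordinals of the configuration below the supremum. Split at the rows, or at the sites, of the chosen points. At a site, let $Z$ contain one realized type from each $B_k$ that is met there. All these steps are permitted.

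\emph{From a generic run to a layout.} Create one point for each site of the run and each type in its set $Z$. Let $P(u)$ be the set of points created in the subtree of $u$. We claim the following whenever the $k$th entry of $\sigma(u)$ is $(l,a,\varepsilon)$:
\begin{itemize}
\item $P(u)$ has a $B_k$-point with $x=l$;
\item if $\varepsilon=1$, it has one with $x=a$;
\item if $\varepsilon=0$ and $\xi<a$ occurs anywhere in the run, it has one with $x>\xi$.
\end{itemize}
The claim is immediate for sites. We prove it for segments and then for bands, so we may assume it for the children $J_j$. The first two assertions then follow from (B2).

For the third, start at $u$ and repeatedly pass to a child with the pair $(a,0)$ in entry $k$. Such a child exists by (B1). If we reach a child $J_j$, we are done. Otherwise we obtain an infinite path of nodes of the same kind as $u$. Choose a node $u'$ on it so late in the enumeration that $\xi$ is known at its stage. Let $J$ be the child of $u'$ supplied by the last part of (B2), and let $a'\le a$ be its supremum. If $a'=a$, then $\xi<a'$. If $a'<a$, then $a'$ does not occur at $u'$, and $a$ is the least ordinal of $u'$ above it. Genericity gives $\xi\notin[a',a)$, so again $\xi<a'$. The claim for $J$ now supplies the required point.

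By (B1), $\sigma(u)$ answers whatever is answered by a site in its subtree. Together with the claim, this shows the following for every $\xi$ in the run: $\sigma(u)$ answers $(k,\xi)$ iff $P(u)$ has a $B_k$-point $v$ with $\xi\mathrel\alpha x(v)$.

The bounds ensure that distinct segment children of bands have distinct $y$-coordinates, ordered as in the tree. They also ensure that distinct sites in one row have distinct $x$-coordinates. Hence, at any site, $\sigma_\uparrow$ is a finite join of summaries $\sigma(u)$ whose sets $P(u)$ partition the points in higher rows. The corresponding statements hold for $\sigma_\downarrow$ and $\sigma_=$. Condition (B0) therefore says exactly that we have a layout. It realizes $t_0$, by the claim for entry $0$ at the root.
\end{proof}

\subsection{Two-Sided Fragments}

In the remaining fragments we enforce the universal conditions by recording minimal points. It is here that the absence of strict level comparisons on one side is needed.

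\begin{proposition}\label{prop:windows}
Suppose that $F$ has no Pareto comparison, and that it does not contain both a strict $P$-level and a strict $D$-level comparison. Then the positive $F$-instances are recursively enumerable. If $F$ also has no trade-off, then $F$-instances can be decided in time $2^{\mathrm{poly}(n,\log|\Ty|)}$.
\end{proposition}

\begin{proof}
By symmetry, assume that no $c_k$ is strict $P$-level. Each triple imposes a \emph{request}: every $A_k$-point sees a $B_k$-point. It also imposes a \emph{prohibition}: no $(\Ty\setminus A_k)$-point sees a $B_k$-point. Exchanging the two sets and taking the converse if necessary, we write each prohibition as ``no $A$-point sees a $B$-point through $c$'', where $c$ has one of four forms:
\begin{enumerate}
\item $(\alpha,\beta)$ with $\alpha,\beta\in\{<,\le,*\}$;
\item $(\alpha,=)$ with $\alpha\in\{<,\le,*\}$;
\item $(=,\beta)$ with $\beta\in\{\le,*\}$;
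\item $(=,=)$.
\end{enumerate}

\emph{Guards.} A system of guards supplies the following data for each prohibition, according to its form. In each case we say what it means for a point at $(x,y)$ to \emph{respect} the data.
\begin{enumerate}
\item A finite set $G$ of positions. For an $A$-point, some $g\in G$ must be less than or equal to $(x,y)$ in each coordinate in which $c$ is not $*$. For a $B$-point, no $g\in G$ may see $(x,y)$ through $c$.
\item For each row $y$, an ordinal $g(y)$, possibly undefined. For an $A$-point, $g(y)$ must be defined and $g(y)\le x$. For a $B$-point, $g(y)$ must be undefined or $g(y)\mathrel\alpha x$ must fail.
\item For each column $x$, an ordinal $g(x)$, possibly undefined. For an $A$-point, $g(x)$ must be defined and $g(x)\le y$. For a $B$-point, $g(x)$ must be undefined or $g(x)\mathrel\beta y$ must fail.
\item For each position, a bit. It must be $1$ for an $A$-point and $0$ for a $B$-point.
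\end{enumerate}
If all points respect one system of guards, then all prohibitions hold. In the first three cases, this is because the guard of an $A$-point sees whatever that point sees. The fourth case is immediate.

Conversely, every layout respects some system of guards. In case 1, take the minimal positions of $A$-points if $c$ is a trade-off. There are finitely many, since a product of two well-orders is a well-quasi-order. If $c$ contains $*$, at most one position is needed. In cases 2 and 3, take the least coordinate of an $A$-point in the row or column. In case 4, record whether the site has an $A$-point.

We adjust this system as follows. Replace every $x$-coordinate by $3\cdot x$ and every $y$-coordinate by $3\cdot y+2$, in points and guards alike. Then lower each column guard from $3\cdot y+2$ to $3\cdot y+1$. Because $\beta$ is not strict in case 3, the points still respect the guards. Now columns, rows and column guards are three disjoint sets of ordinals.

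\emph{The rank system.} Fix $K\ge1$. A configuration, called a \emph{window}, consists of:
\begin{itemize}
\item a point, given by a type and a position $(x,y)$;
\item the sets $G$, each of size at most $K$;
\item the row guards of all members of $Y$, where $Y$ consists of $y$ and the second coordinates of the positions in the sets $G$;
\item the column guards of all members of $X$, where $X$ consists of $x$, the first coordinates of the positions in the sets $G$, and the row guards just listed;
\item the bits of all positions in $X\times Y$.
\end{itemize}
The point must respect these guards. The sets $X$, $Y$ and the set of column guards must be pairwise disjoint, so each ordinal of a window has one of three \emph{roles}. A column guard has no guards of its own. The size of a window is therefore polynomial in $n$, $K$ and $\log|\Ty|$.

A window is initial if its type is $t_0$. A permitted step from a window of type $t$ has one child for each $k$ with $t\in A_k$. The point of that child must be a $B_k$-point that the parent's point sees through $c_k$. All windows of the step must have the same sets $G$. Any two of them must agree on the role and guards of each shared ordinal, and on the bits of each shared position.

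A layout realizing $t_0$ gives a run as soon as $K$ bounds the sizes of its sets $G$. Simply use the windows of its points, with the adjusted guards.

Conversely, take a generic run and let its nodes be the points. Every ordinal is introduced only once, either at the root or in a single step. So an ordinal that occurs at two nodes occurs at every node on the path between them, except possibly at their lowest common ancestor. The same holds for a pair of ordinals. If we omit that ancestor when necessary, consecutive nodes of the path still belong to a common step. Hence \emph{all} windows of the run agree on roles, guards and bits. They define one system of guards, which every point respects. So the prohibitions hold, and the children fulfil the requests. We obtain a layout realizing $t_0$.

An instance is thus positive iff the system has a run for some $K$. By Lemma~\ref{lem:rank}, this is decidable for each $K$. Without trade-offs, $K=1$ suffices.
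\end{proof}

\section{The Classification and its Consequences}\label{sec:main}

The preceding sections cover every set of comparisons.

\begin{theorem}\label{thm:main}
Let $F$ be a set of comparisons. For any nonempty finite set of agents, satisfiability for $\Lang(F)$ over well-founded models is:
\begin{description}
\item[(a)] $\Sigma^1_2$-complete, if $F$ contains a strict $P$-level and a strict $D$-level comparison, or if $F$ is two-sided and contains a Pareto comparison;
\item[(b)] $\Sigma^0_1$-complete, if {\rm(a)} does not apply and $F$ is two-sided and contains a trade-off;
\item[(c)] decidable in all other cases. It is then in {\sc 2ExpTime}, and in {\sc ExpTime} for formulas without nominals.
\end{description}
The lower bounds hold for formulas that mention one agent and no nominals.
\end{theorem}

\begin{proof}
Part (a) follows from Propositions~\ref{prop:sigma}, \ref{prop:strict} and~\ref{prop:pareto}. If (a) does not apply and $F$ is two-sided, then $F$ satisfies the first hypothesis of Proposition~\ref{prop:windows}. Together with Lemma~\ref{lem:lift} and Proposition~\ref{prop:trade}, this gives (b) and the two-sided cases of (c). If $F$ is not two-sided, apply Proposition~\ref{prop:bands} and Lemma~\ref{lem:lift}.
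\end{proof}

We turn to Lorini's conjecture. By a \emph{calculus} we mean a set of rule instances $(\Theta,\varphi)$, where $\Theta$ is a possibly infinite set of premises and is empty for axioms. Its theorems form the least set of formulas closed under these instances. Coding formulas by numbers, we regard a calculus as a subset of $2^\omega\times\omega$.

\begin{theorem}\label{thm:ax}
Validity for the language of $\DLCA$ over well-founded models is $\Pi^1_2$-complete. No calculus with a $\Sigma^1_2$ set of rule instances is sound and complete for these models, either for the full language or for a fragment in case {\rm(a)} of Theorem~\ref{thm:main}. In particular, $\DLCA^{\mathit{wf}}$ is not both sound and complete for them.
\end{theorem}

\begin{proof}
The first statement follows from Proposition~\ref{prop:sigma} and Theorem~\ref{thm:main}(a).

A formula is a theorem of a calculus iff it labels the root of a countable well-founded tree in which each node follows from its children by a rule instance. Well-foundedness is $\Pi^1_1$, and $\Sigma^1_2$ is closed under conjunction, number quantifiers and existential real quantifiers. So a $\Sigma^1_2$ calculus has a $\Sigma^1_2$ set of theorems. By the hierarchy theorem, a $\Pi^1_2$-complete set is not $\Sigma^1_2$.

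Finally, $\DLCA^{\mathit{wf}}$ has finitely many axiom schemas and finitary rules, and one further rule, which derives $[\pi]\bot$ from the premises $[\pi]\neg\nu$ for all nominals $\nu$. Its set of rule instances is arithmetical.\footnote{In \cite{Lorini}, a derivation is presented as a countable sequence in which every formula is an axiom or follows from later ones. The existence of such a sequence is a $\Sigma^1_1$ condition, so the conclusion also holds for that definition.}
\end{proof}

The classification also extends to the operators for radical and conservative revision of beliefs and desires \cite[Section 6]{Lorini}. Each of them changes one ordering of one agent. Within each information set, it ranks the worlds satisfying a formula $\theta$ strictly above the others, and it keeps the old ordering inside the two parts. For input $\varphi$, the formula $\theta$ is $\varphi$ in the radical case. In the conservative case it is $\varphi\wedge[\prec_{i,P}]\neg\varphi$ for beliefs and $\neg(\neg\varphi\wedge[\succ_{i,D}]\varphi)$ for desires.

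\begin{corollary}
Apart from the time bounds in {\rm(c)}, Theorem~\ref{thm:main} remains true when these revision operators are added to $\Lang(F)$.
\end{corollary}

\begin{proof}
Suppose that plausibility is revised; the other case is symmetric. A comparison $c=(\alpha,\beta)$ of the revising agent is unchanged if $\alpha$ is $\equiv$. Otherwise its new value is the union of $\theta?;c;\theta?$, of $\neg\theta?;c;\neg\theta?$ and, unless $\alpha$ is $\approx$, of one of the programs
\[
\neg\theta?;(\equiv,\beta);\theta?\qquad\text{and}\qquad\theta?;(\equiv,\beta);\neg\theta?.
\]
Substituting these programs, we eliminate the revision operators from the inside out, as in \cite{Lorini}. The result lies in $\Lang(F')$, where $F'$ adds $(\equiv,\approx)$ if $F$ has a $D$-level member, and adds $(\approx,\equiv)$ if $F$ has a $P$-level member. The sets $F$ and $F'$ fall under the same case of the theorem.
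\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

Over well-founded models, the full logic of cognitive attitudes is beyond the reach of arithmetically presented calculi, even infinitary ones. The attitudes for which it was designed are nevertheless decidable, together with their revision. They remain decidable if one adds all Pareto comparisons, all trade-offs, and all level comparisons of one kind. Theorem~\ref{thm:main} says exactly which sets of comparisons destroy decidability, and by how much. Three questions remain.

\paragraph{Exact complexity}
We do not claim that the time bounds in case (c) are optimal. The precise complexity may depend on the comparisons, on the number of agents and on the presence of nominals.

\paragraph{Axiomatization of the decidable fragments}
Theorem~\ref{thm:ax} does not exclude natural calculi for the fragments in case (c). In particular, one may ask for which of them $\DLCA^{\mathit{wf}}$ proves all the valid formulas.

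\paragraph{Other intersections and other models}
The classification does not cover fragments that intersect relations of different agents, or programs containing composition. Nor does it cover models that are not well-founded. Its proofs use well-foundedness throughout, and the difference between Pareto comparisons and trade-offs disappears without it, since one ordering can then be reversed.

\end{document}
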